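\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\var}{\mathsf{Var}}
\newcommand{\ite}{\mathsf{ite}}
\newcommand{\DER}{\mathsf{DER}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eq}{\leftrightarrow}

\title{A Polynomial Simulation of Frege Proofs by\\
OBDD Refutations of Padded Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tveretina, Sinz and Zantema showed that the pigeonhole formula is hard for
OBDD refutations that only join clauses, and they likened the missing
projection rule to the extension rule. We determine the strength of
projection when variables may be copied. We pad a CNF with clauses saying
only that some new variables equal old ones and that the others are false.
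The padding depends on nothing but the number of variables and a bound on
the proof size. Every Frege refutation then yields a polynomially larger
OBDD refutation of the padded formula that uses join and projection, one
fixed order, and OBDDs of constant width. The converse holds as well.
Without the bound on the width, OBDD refutations of padded formulas are
equivalent to extended resolution restricted to defining branching
programs, and they simulate weakening and reordering. It follows that OBDD
refutations with projection have no feasible interpolation and are not
weakly automatable, unless Blum integers can be factored by circuits of
polynomial size. Moreover, every proof system that is closed under
substitutions and certifies OBDD-based bucket elimination with polynomial
overhead simulates Frege.
\end{abstract}

\section{Introduction}

The pigeonhole formula, which says that $n+1$ pigeons sit in $n$ holes
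without sharing, has long served to tell proof systems apart. Its
resolution refutations have exponential length \cite{H1985}. It has
refutations of polynomial size in extended resolution \cite{C1976}, and
also in Frege systems \cite{Buss1987}, the textbook calculi whose lines are
arbitrary propositional formulas \cite{CR1979}.

An \emph{Ordered Binary Decision Diagram} (OBDD) is a branching program that
reads each variable at most once, in a prescribed order \cite{B1986,W2000}.
Conjunction and existential quantification of a variable are efficient on
OBDDs. Symbolic satisfiability solvers, such as bucket elimination
\cite{PV2005}, are built from these two operations.

Atserias, Kolaitis and Vardi \cite{AKV2004} turned the operations into the
proof rules \emph{join} and \emph{projection}, and added a semantic
\emph{weakening} rule. Their system simulates resolution and cutting planes
with unary coefficients. It has feasible interpolation for orders that are
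compatible with the given split of the variables. A \emph{reordering} rule
was added in \cite{IKRS2020}. In \cite{BIKS2018} it was shown that
reordering makes the system strictly stronger, and that the
clique--coloring formulas are easy even without it. For one order,
exponential lower bounds are known \cite{K2008}, and the system does not
simulate $\mathrm{Res}(O(\log n))$, a small fragment of Frege \cite{S2007}.

With join alone, the pigeonhole formula is exponentially hard. This was
proved by Groote and Zantema \cite{GZ2003} for one way of combining the
clauses, and by Tveretina, Sinz and Zantema \cite{TSZ2009} for all of them.
With projection it becomes easy \cite{CZ2009,M2023}. The paper
\cite{TSZ2009} closes by comparing this effect of projection with the
effect of the extension rule on resolution. One half of the comparison is
well understood, since OBDD computations are certified by translating them
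into extended resolution \cite{SB2006,JSB2006,BH2021}. The other half is the
question how much of the power of extension is present in projection.

In this paper we answer that question for formulas whose variables may be
copied. To a CNF $\varphi$ with $n$ variables we add a 3-CNF $E_{n,N}$ of
size polynomial in $n$ and $N$. It says that $N$ new copies of each variable
are equal to that variable, and that $N$ further variables are false. It
depends neither on the clauses of $\varphi$ nor on the proof to be
simulated. Taking $N$ polynomial in the size of that proof, we show the
following.
\begin{itemize}
\item Frege refutations of $\varphi$ are polynomially equivalent to
refutations of $\varphi\wedge E_{n,N}$ by join and projection in which all
OBDDs have width at most a certain constant. One fixed order suffices, and
only one OBDD has to be kept at a time.
\item Without the bound on the width, such refutations are polynomially
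equivalent to extended resolution refutations of $\varphi$ whose extension
variables name nodes of branching programs. In particular they simulate
OBDD refutations of $\varphi$ with weakening and reordering.
\item If the copies and the order may depend on the Frege refutation, then
it can be turned into a polynomial-time run of plain bucket elimination.
\end{itemize}
The first two results are effective simulations in the sense of Pitassi and
Santhanam \cite{PS2010}. By \cite{S2007} they fail without padding. We know
of no earlier effective simulation of Frege by OBDD refutations.

Several consequences do not mention padding. A proof system that is closed
under substitutions can certify bucket elimination with polynomial overhead
only if it simulates Frege. Among such systems, the fragment of extended
resolution used in \cite{SB2006,JSB2006,BH2021} is the weakest one that
simulates join and projection. If factoring Blum integers is hard for
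circuits, then the interpolation theorem of \cite{AKV2004} does not extend
to arbitrary orders, and OBDD refutations are not even weakly automatable.
Previously, monotone interpolation was known to fail \cite{BIKS2018}, and
finding short OBDD refutations with weakening was known to be NP-hard
\cite{IR2022}.

The proof starts from the fact that an OBDD over many rounds of copies can
read each original variable many times. The conjunction of all equalities
between two rounds has an exponential OBDD in our order, so it cannot be
used as a line. We use the equalities one at a time to slide a small OBDD
along the order, and we then replace weakening by projection. We borrow
Barrington's construction \cite{Bar1989}, and Kraj\'{\i}\v{c}ek's idea of
making a Frege proof tree-like by carrying the conjunction of its lines (see
\cite{K1995}). The converse translations follow known methods
\cite{SB2006,BDK2020}. Close in spirit is the theorem of Li, Tzameret and
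Wang \cite{LTW2018} that noncommutative formulas with commutator axioms
capture Frege up to a quasipolynomial increase.

Section \ref{prel} fixes the proof systems and the padding. Section
\ref{main_result} proves the simulations and their consequences, and
Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prel}

A clause is a set of literals and a CNF is a set of clauses. Throughout,
$\varphi$ is a CNF without the empty clause, $|\varphi|$ is its length, and
$\var(\varphi)=\{x_1,\dots,x_n\}$. We write $\ite(x,a,b)$ for
$(x\wedge a)\vee(\neg x\wedge b)$. A proof system \emph{simulates} another
if refutations in the latter can be translated in polynomial time into
refutations of the same CNF in the former.

\subsection{Ordered Binary Decision Diagrams}

An OBDD for an order $u_1\prec\dots\prec u_M$ is a rooted acyclic graph with
terminals $0$ and $1$. Every other node tests a variable and has one child
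for each value, and the tested variables increase along every path. We
identify a function with its unique reduced OBDD, whose \emph{size} is its
number of nodes.

The \emph{states} of $f$ at the cut $k$, for $0\le k\le M$, are the distinct
functions obtained from $f$ by fixing $u_1,\dots,u_k$. The \emph{width} of
$f$ is the largest number of states at a cut. The nodes of the reduced OBDD
are the states, and the nodes testing $u_{k+1}$ are the states at the cut
$k$ that depend on $u_{k+1}$ \cite{W2000}. So the width is at most the size,
and a function of width $w$ that depends on $L$ variables has at most $wL$
inner nodes. Restrictions, and Boolean combinations of a bounded number of
OBDDs in one order, can be computed in polynomial time \cite{B1986}.

\begin{definition}[OBDD refutation]
An OBDD refutation of $\varphi$ is a sequence of OBDDs over $\var(\varphi)$
in one order that ends with $0$, where each member is obtained by one of
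the following rules.
\begin{itemize}
\item (Axiom) It is a clause of $\varphi$.
\item (Join) It is $f\wedge g$ for earlier members $f,g$.
\item (Projection) It is $\exists x\,f$ for an earlier member $f$ and a
variable $x$.
\end{itemize}
Its size is the sum of the sizes of its members, and its width is their
largest width. A \emph{linear} refutation is a sequence
$D_0=1,D_1,\dots,D_L=0$ in which each $D_t$ is $D_{t-1}\wedge C$ for a
clause $C\in\varphi$, or $\exists x\,D_{t-1}$ for a variable $x$.
\end{definition}

A linear refutation is a special OBDD refutation, once the joined clauses
are listed as axioms and the leading constants $1$ are dropped. Two more
rules are allowed only where we say so. \emph{Weakening} derives any OBDD in
the same order that is implied by an earlier one. \emph{Reordering} derives
the OBDD of an earlier function in another order; the premises of a join
must still share their order.

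By \emph{bucket elimination} we mean the following algorithm
\cite{PV2005,M2023}, in which one order serves both for the OBDDs and for
the elimination. Each clause is put into the bucket of its first variable.
For each variable $x$ in increasing order, the OBDDs in the bucket of $x$
are joined. If the result is $0$, the algorithm reports unsatisfiability.
Otherwise $x$ is projected, and the new OBDD, unless it is $1$, is put into
the bucket of its first variable. A run on an unsatisfiable CNF is an OBDD
refutation.

\subsection{Frege systems and extension}

We fix a Frege system over $\neg,\wedge$, that is, a finite, sound and
implicationally complete set of schematic rules. The choice does not matter
up to simulation \cite{R1976}. We read $A\vee B$ as
$\neg(\neg A\wedge\neg B)$ and write clauses as balanced disjunctions. A
Frege refutation of $\varphi$ derives $x_1\wedge\neg x_1$ from the clauses
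of $\varphi$, and its size is its number of symbols. We may assume that it
uses no other variables than $x_1,\dots,x_n$. We need Reckhow's balancing
theorem \cite{R1976}; see also \cite[Section 4.4]{K1995}.

\begin{theorem}\label{balance}
A Frege refutation of size $S$ can be transformed in polynomial time into a
Frege refutation of the same CNF in which every formula, viewed as a tree,
has depth $O(\log S)$.
\end{theorem}

\begin{definition}[Decision extended resolution]
A $\DER$ refutation of $\varphi$ first defines new variables
$e_1,\dots,e_s$ by
\[ e_j\eq\ite(x,a,b),\qquad x\in\var(\varphi),\quad
   a,b\in\{0,1,e_1,\dots,e_{j-1}\}. \]
Such a definition consists of the clauses $\neg e_j\vee\neg x\vee a$,
$e_j\vee\neg x\vee\neg a$, $\neg e_j\vee x\vee b$ and
$e_j\vee x\vee\neg b$, with constants simplified. The refutation then lists
clauses, ending with the empty one. Each belongs to $\varphi$ or to a
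definition, or is implied by at most two earlier clauses. The size is the
total number of symbols.
\end{definition}

The inference rule amounts to resolution together with the addition of
literals. If $x$ were allowed to be an extension variable, we would get
full extended resolution. As it stands, the $e_j$ are the nodes of a
branching program. Thus $\DER$ is a clausal counterpart of the system eLDT
for logarithmic-space reasoning of Buss, Das and Knop \cite{BDK2020}. We use
no results about eLDT.

\subsection{The padded formula}

A CNF $\psi$ is an \emph{expansion} of $\varphi$ if it comes with a map
$\tau:\var(\psi)\to\var(\varphi)\cup\{0,1\}$ such that for each $C\in\psi$
one of the following holds.
\begin{itemize}
\item $\tau(C)$ is \emph{trivial}: it contains a true constant or two
complementary literals.
\item $\tau(C)$ is a clause of $\varphi$ after false constants are deleted.
\end{itemize}
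An expansion of an expansion is again an expansion. A proof system is
\emph{closed under substitutions} if a refutation of an expansion of
$\varphi$ can be transformed in polynomial time into a refutation of
$\varphi$. Resolution, cutting planes, bounded-depth Frege and Frege have
this property, since one can apply $\tau$ to every line.

For $0\le r\le N$ and $1\le i\le n$ we take a variable $y_{r,i}$, called the
\emph{copy of $x_i$ in round $r$}, where $y_{0,i}=x_i$. We also take
variables $q_1,\dots,q_N$. The CNF $E_{n,N}$ consists of
\[ \neg y\vee y',\qquad q_1\vee\neg y\vee y' \]
for all distinct copies $y,y'$ of the same variable, and
\[ \neg q_j\vee\ell,\qquad \neg q_j\vee\ell\vee q_k \]
for all $j$, all $k>j$, and all literals $\ell$ of the variables $y_{r,i}$.

An assignment satisfies $E_{n,N}$ exactly if $y_{r,i}=x_i$ for all $r,i$ and
all $q_j$ are $0$. Hence the \emph{padded formula} $\varphi\wedge E_{n,N}$
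is satisfiable exactly if $\varphi$ is. It is an expansion of $\varphi$,
with $\tau(y_{r,i})=x_i$ and $\tau(q_j)=0$.

The \emph{standard order} lists the $y_{r,i}$ lexicographically by $(r,i)$
and then $q_1,\dots,q_N$. Widths of functions of these variables refer to
this order. For a function $g$ of the copies and $d\ge0$, the \emph{shift}
$\sigma^d g$ is obtained by replacing each $y_{r,i}$ by $y_{r+d,i}$.

\section{The main result}\label{main_result}

We first simulate Frege and $\DER$ by semantic derivations over copies.
Then we make these derivations linear and remove the semantic steps. All
estimates come from the following lemma.

\begin{lemma}\label{width}
\begin{enumerate}
\item[(a)] A Boolean combination of functions of widths $w_1,\dots,w_k$ has
width at most $w_1\cdots w_k$. Clauses and equalities $y\eq y'$ have width
at most $2$.
\item[(b)] The width does not grow if we fix a variable, project all
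variables after some cut, or rename the variables in an order-preserving
way.
\item[(c)] A conjunction or a disjunction of functions of width at most $w$
on pairwise disjoint intervals of the order has width at most $w+1$.
\item[(d)] If $f$ has width at most $w$ in the order $u_1,\dots,u_M$, it has
width at most $(2w)^w$ in the rotated order
$u_{i+1},\dots,u_M,u_1,\dots,u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), a state of the combination is determined by the states of its parts
at the same cut, and the claim about clauses and equalities is immediate.
In (b), every new state is obtained from an old state at a corresponding
cut by the same operation. In (c), at a cut inside an interval, either the
earlier functions have decided the value, or the state is determined by the
state of the function on that interval.

For (d), let $f_1,\dots,f_k$, with $k\le w$, be the states at the cut $i$. If
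we fix $u_{i+1},\dots,u_j$, the result is determined by the restrictions of
$f_1,\dots,f_k$. Each of these is a state at the cut $j$, so there are at
most $w^w$ results. If we fix $u_{i+1},\dots,u_M$ and $u_1,\dots,u_j$ with
$j\le i$, the result is determined by the values of $f_1,\dots,f_k$ and one
state at the cut $j$. So there are at most $2^w w$ results.
\end{proof}

A \emph{copy axiom} is a clause of $\varphi$ or an equality $y\eq y'$ between
two copies of the same variable. A \emph{copy derivation} is a sequence of
functions of the copies, each of which is a copy axiom or is implied by at
most two earlier ones. It is a \emph{copy refutation} if it ends with $0$.
Its width is the largest width of a line. A function implied by $k$ earlier
lines of width at most $w$ can be added after forming their conjunction step
by step, and these auxiliary lines have width at most $w^k$. We use this
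only for bounded $k$.

\begin{lemma}\label{shift}
Let $g$ be a function of width $w$ that depends on $L$ copies, and let
$d\ge0$.
\begin{enumerate}
\item[(a)] There is a sequence of $L+1$ functions of width at most $w$,
leading from $g$ to $\sigma^d g$, in which any two neighbours are equivalent
under a single equality between copies of one variable.
\item[(b)] The function $g\eq\sigma^d g$ has a copy derivation with $O(L+1)$
lines and width at most $\max(2,w^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ depend on $u_1\prec\dots\prec u_L$, let $u'_k=\sigma^d u_k$, and put
\[ g_k=g(u_1,\dots,u_k,u'_{k+1},\dots,u'_L). \]
Then $g_L=g$ and $g_0=\sigma^d g$. The arguments of $g_k$ are increasing in
the standard order, so $g_k$ has width at most $w$. The functions $g_k$ and
$g_{k-1}$ agree whenever $u_k=u'_k$. This proves (a). For (b), derive
$g\eq g_k$ for $k=L,\dots,0$. The first of these is the constant $1$, and
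each further one follows from its predecessor and one equality.
\end{proof}

Barrington's programs compute the value of a formula only when all copies
agree. In the next lemma we derive their correctness from the equalities,
gate by gate, without leaving constant width.

\begin{lemma}\label{frege}
There is a constant $w_1$ such that a Frege refutation of $\varphi$ can be
transformed in polynomial time into a copy refutation of width at most
$w_1$, with polynomially many lines and rounds.
\end{lemma}

\begin{proof}
By Theorem \ref{balance} we may assume that all formulas have logarithmic
depth. As in \cite{Bar1989}, fix $5$-cycles $\alpha,\beta$ in the symmetric
group $S_5$ such that $\gamma=\alpha\beta\alpha^{-1}\beta^{-1}$ is a
$5$-cycle. All $5$-cycles are conjugate. So we can choose
$\theta_0,\dots,\theta_4$ such that $\theta_0\gamma^{-1}\theta_0^{-1}=\gamma$,
and such that $\theta_k\gamma\theta_k^{-1}$ equals
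$\alpha,\beta,\alpha^{-1},\beta^{-1}$ for $k=1,2,3,4$, respectively.

For every subformula $A$ of the refutation we define a function $P_A$ of the
copies, with values in $S_5$:
\[ P_{x_i}=\gamma^{x_i},\qquad
   P_{\neg B}=\theta_0P_B\gamma^{-1}\theta_0^{-1},\qquad
   P_{B\wedge C}=\prod_{k=1}^4
   \theta_k\bigl(\sigma^{(k-1)m}P_{A_k}\bigr)\theta_k^{-1}. \]
In the last case $(A_1,A_2,A_3,A_4)=(B,C,B,C)$ and $m=4^{d-1}$, where $d$ is
the depth of $B\wedge C$. By induction, if $A$ has depth $d$, then $P_A$ is
an ordered product of $4^d$ factors, one for each of the rounds
$0,\dots,4^d-1$, and each factor depends on at most one variable of its
round. Let $T_A$ and $F_A$ be the Boolean functions stating $P_A=\gamma$ and
$P_A=\id$. Their states are determined by partial products, so they have
width at most $120$. Note that $T_{x_i}=x_i$.

By induction on $A$ we derive the line $V_A=T_A\vee F_A$ and, for compound
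$A$, the \emph{gate line}
\[ T_{\neg B}\eq\neg T_B\qquad\text{or}\qquad
   T_{B\wedge C}\eq(T_B\wedge T_C). \]
For a variable, $V_A=1$. For $A=\neg B$ we have $T_A=F_B$ and $F_A=T_B$, so
both lines follow from $V_B$. For $A=B\wedge C$, Lemma \ref{shift}(b) gives
the six lines
\[ T_{A_k}\eq\sigma^{(k-1)m}T_{A_k},\qquad
   F_{A_k}\eq\sigma^{(k-1)m}F_{A_k}\qquad(k=2,3,4). \]
Consider an assignment that satisfies these lines and $V_B,V_C$, and let
$b,c\in\{0,1\}$ be the values of $T_B,T_C$. Then $P_B$ and its shift in the
product both equal $\gamma^b$, and the two shifts of $P_C$ equal $\gamma^c$.
Hence $P_A=\alpha^b\beta^c\alpha^{-b}\beta^{-c}$, which is $\gamma$ if $b=c=1$
and $\id$ otherwise. So these eight lines imply $V_A$ and the gate line.

Now we derive $T_A$ for each line $A$ of the Frege refutation.
\begin{itemize}
\item Let $A$ be a clause of $\varphi$. For each subdisjunction $A'$ of $A$,
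starting from the literals, derive $T_{A'}\eq A'$. Here the right side is a
clause in round $0$. Each of these lines follows from at most two earlier
ones and at most four gate lines. The last of them and the axiom $A$ imply
$T_A$.
\item Let $A$ be obtained by an instance of a rule. Take the gate lines for
the connectives displayed in the rule itself, whose number is bounded.
Under these lines, the $T$-values of the premises and of the conclusion are
the values of the schematic formulas at the $T$-values of the substituted
formulas. As the rule is sound, $T_A$ follows from these gate lines and the
lines already derived for the premises.
\end{itemize}
Finally, $T_{x_1\wedge\neg x_1}$ and two gate lines imply $0$.

Every line is a Boolean combination of a bounded number of functions of
width at most $120$. The bound depends only on the fixed Frege system, so
Lemma \ref{width}(a) gives $w_1$. Since $4^d$ is polynomial, so are the
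numbers of lines and rounds.
\end{proof}

\begin{lemma}\label{der}
A $\DER$ refutation of $\varphi$ can be transformed in polynomial time into
a copy refutation of polynomial width, with polynomially many lines and
rounds.
\end{lemma}

\begin{proof}
Put $\hat0=0$ and $\hat1=1$. For a definition $e_j\eq\ite(x_i,a,b)$ put
\[ \hat e_j=\ite(y_{s+1-j,i},\hat a,\hat b),\qquad
   \tilde e_j=\sigma^{js}\hat e_j. \]
Nodes with smaller indices read later rounds. So $\hat e_j$ is computed by
an ordered diagram with at most $s$ inner nodes, and has width at most
$s+2$. Derive all lines $\hat e_j\eq\tilde e_j$ by Lemma \ref{shift}(b).

For a clause $C$ of the refutation, let $\tilde C$ be the function obtained
by substituting $\tilde e_j$ for $e_j$, for all $j$. The original variables
lie in round $0$, and $\tilde e_j$ uses only the rounds $js+1,\dots,js+s$.
So $\tilde C$ has width at most $s+3$ by Lemma \ref{width}(c); if $C$ is
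tautological, then $\tilde C=1$.

If $C\in\varphi$, then $\tilde C=C$ is an axiom. If $C$ belongs to the
definition of $e_j$, then $\tilde C$ follows from $x_i\eq y_{s+1-j,i}$ and at
most two of the lines $\hat e\eq\tilde e$. If $C$ is implied by at most two
earlier clauses, then $\tilde C$ is implied by their translations, because
substitution preserves implication. The empty clause becomes $0$.
\end{proof}

With more rounds, all lines of a derivation can be stored side by side in
one OBDD.

\begin{lemma}\label{chain}
Let $g_1,\dots,g_l$ be a copy refutation of width at most $w$ in the first
$R$ rounds. Then there are functions $f_0=1,f_1,\dots,f_L=0$ of the first
$(l+1)R$ rounds, with $L=O(lnR)$ and of width at most $w^2(w+1)$, such that
each $f_k$ with $k\ge1$ is implied by $f_{k-1}$ and at most one copy axiom.
\end{lemma}

\begin{proof}
Put $G_t=\bigwedge_{j=1}^{t}\sigma^{jR}g_j$. Then $G_0=1$ and $G_l=0$, and
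$G_t$ has width at most $w+1$ by Lemma \ref{width}(c). We show how to pass
from $G_{t-1}$ to $G_t$.

If $g_t$ is an axiom, pass to $G_{t-1}\wedge g_t$. Then let the second
conjunct run through the sequence of Lemma \ref{shift}(a) until it is
$\sigma^{tR}g_t$.

Suppose that $g_t$ is implied by $g_j$ and $g_k$, with $j,k<t$. Write
$G_{t-1}$ as $G_{t-1}\wedge\sigma^{jR}g_j\wedge\sigma^{kR}g_k$. Apply Lemma
\ref{shift}(a) to the second conjunct and then to the third, to reach
\[ G_{t-1}\wedge\sigma^{tR}g_j\wedge\sigma^{tR}g_k. \]
This implies $G_t$. With fewer premises, omit the corresponding conjuncts.
Each function on the way is a conjunction of $G_{t-1}$ and at most two
functions of width at most $w$.
\end{proof}

The next lemma replaces weakening by projection. To get from $f$ to a weaker
function $g$, we first derive $f\vee q_1$ and then unfold $q_1$ into the
OBDD of $g$.

\begin{lemma}\label{weak}
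Let $f\ne0$ and $g$ be functions of the first $R$ rounds, of width at most
$w$, such that $f$ implies $g$. Let $N\ge wnR$. Then $g$ can be obtained from
$f$ in $O(wnR)$ steps, each of which joins a clause of $E_{n,N}$ or projects
a variable. The intermediate functions have width at most $16w^4$ and
involve only the rounds $0,\dots,R$ and $q_1,\dots,q_{wnR}$.
\end{lemma}

\begin{proof}
Let $f$ depend on $u_1\prec\dots\prec u_L$, and put
\[ f_k=\exists u_{k+1}\dots\exists u_L\,f,\qquad D_k=\ite(q_1,f_k,f). \]
Then $D_L=f$, and $D_0=f\vee q_1$ because $f\ne0$. To pass from $D_k$ to
$D_{k-1}$, let $u=u_k$ and let $u'$ be the copy of the same variable in round
$R$. Join $q_1\vee\neg u\vee u'$ and $q_1\vee\neg u'\vee u$, and project $u$.
The result is
\[ \ite(q_1,\ f_{k-1},\ f[u:=u']). \]
Now join $\neg u\vee u'$ and $\neg u'\vee u$, and project $u'$. The result is
$D_{k-1}$. All functions in these steps are Boolean combinations of
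$q_1,u,u'$ and the four restrictions of $f$ and $f_k$ by $u=0$ and $u=1$. By
Lemma \ref{width}(a,b) they have width at most $8w^4$.

We have reached $f\vee q_1$. If $g=1$, project $q_1$. Otherwise $g$ is not
constant. Let $v_1,\dots,v_K$ be its inner nodes, sorted by the variables
they test. Then $v_1$ is the root and $K\le wnR$. Let $h_k$ be computed by the
diagram of $g$ in which each $v_j$ with $j>k$ is replaced by a node that
returns the value of $q_j$. Thus $h_0=q_1$ and $h_K=g$.

We pass from $f\vee h_{k-1}$ to $f\vee h_k$. Let $v_k$ test $y$. Let $a$ and
$b$ stand for its children for $y=1$ and $y=0$, where a child $v_j$ is
represented by $q_j$ and a terminal by its value. Join
\[ \neg q_k\vee\neg y\vee a\qquad\text{and}\qquad\neg q_k\vee y\vee b, \]
skipping a true clause and deleting a false constant. The joined clauses
belong to $E_{n,N}$, and together they say that $q_k$ implies $\ite(y,a,b)$.
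Then project $q_k$. Since $f\vee h_{k-1}$ is nondecreasing in $q_k$, this has
the effect of substituting $\ite(y,a,b)$ for $q_k$, which gives $f\vee h_k$.
In the end we have $f\vee g=g$.

It remains to bound the width of $h_k$ for $k\ge1$. Again let $v_k$ test $y$.
At a cut before $y$, the state of $h_k$ is determined by that of $g$. At a
cut after $y$, it is a constant or some $q_j$, where $j>k$ and $v_j$ has a
parent among $v_1,\dots,v_k$. Such a $v_j$ is a state of $g$ at the cut just
before or just after $y$. So $h_k$ has width at most $2w+2$. By Lemma
\ref{width}(a), the functions in this second part have width at most
$4w(2w+2)\le16w^4$.
\end{proof}

A linear refutation may project any variable and bring it back later.
Bucket elimination may only remove the first variable, and removes it for
good. When the width is bounded, an expansion makes up for the difference.

\begin{lemma}\label{bucket}
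From a linear refutation of a CNF $\psi$ of width at most $w$ one can
compute in polynomial time an expansion $\psi^*$ of $\psi$ and an order for
which bucket elimination refutes $\psi^*$ using only OBDDs of width at most
$16(2w)^w$.
\end{lemma}

\begin{proof}
Let the refutation be $D_0,\dots,D_L$, in the order $u_1\prec\dots\prec u_M$.
For $0\le t\le L$ take a layer of new variables $u^t_1,\dots,u^t_M$. We form
a list of events by doing the following for $t=1,\dots,L$.
\begin{enumerate}
\item If step $t$ joins a clause, join this clause written in layer $t-1$.
\item For $i=1,\dots,M$: join the two clauses of $u_i^{t-1}\eq u_i^t$, unless
step $t$ projects $u_i$; then, in either case, project $u_i^{t-1}$.
\end{enumerate}
The list ends with the projections of $u^L_1,\dots,u^L_M$.

Apply the events in turn to a function $H$, starting from $H=1$. After the
projection of $u_i^{t-1}$, the function $H$ is $D_{t-1}$ or $D_t$, with its
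first $i$ arguments in layer $t$ and the others in layer $t-1$. For $i=M$ it
is $D_t$. If the variables are ordered as they are projected, these
functions have width at most $(2w)^w$ by Lemma \ref{width}(d). At every
moment $H$ is the conjunction of at most two clauses and one function $D_t$
in such a rotated order.

Let $C_1,\dots,C_K$ be the clauses of the join events. To enforce the
schedule, take new variables $c_1,\dots,c_{K+1}$ and put
\[ \psi^*=c_1\wedge\bigwedge_{j=1}^K
   \bigl((\neg c_j\vee C_j)\wedge(\neg c_j\vee c_{j+1})\bigr). \]
This is an expansion of $\psi$ under $c_j\mapsto1$ and $u_i^t\mapsto u_i$.
Associate $c_j$ with the $j$-th join event, and each $u_i^t$ with its
projection. Order the variables as their events, with $c_{K+1}$ last. The
variables of $C_j$ are projected after $C_j$ is joined, so both clauses
containing $\neg c_j$ start in the bucket of $c_j$.

We claim that before each event, as long as the run has not stopped, the
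remaining buckets hold exactly the following. If $j-1$ joins have taken
place, they hold the input clauses containing $\neg c_j,\dots,\neg c_K$ and
the single further OBDD $c_j\wedge H$. This is true at the start. For a join
event, the bucket of $c_j$ holds $c_j\wedge H$ and two clauses, and
processing it gives $c_{j+1}\wedge H\wedge C_j$. For the projection of $u$,
the bucket of $u$ holds $c_j\wedge H$ if $H$ depends on $u$, and is empty
otherwise. In both cases we are left with $c_j\wedge\exists u\,H$. This
proves the claim.

As $D_L=0$, the run finds a contradiction. However the joins within a bucket
are arranged, every OBDD built is the conjunction of at most one rotated
function $D_t$ and at most four clauses. Lemma \ref{width}(a) gives the
bound.
\end{proof}

We turn to the converse translations. For join and weakening, the first one
is that of \cite{SB2006,JSB2006,BH2021}. We include it in order to cover
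reordering and expansions.

\begin{lemma}\label{toder}
An OBDD refutation of an expansion $\psi$ of $\varphi$, possibly with
weakening and reordering, can be transformed in polynomial time into a
$\DER$ refutation of $\varphi$.
\end{lemma}

\begin{proof}
Introduce an extension variable $e_v$ for every inner node $v$ of every OBDD
considered below, defined by its test and its children. For a terminal let
$e_v$ be its value. For an OBDD $f$ let $e_f$ belong to its root.

Let $f,g,h$ share an order, and let $f\wedge g$ imply $h$. We derive
$\neg e_u\vee\neg e_v\vee e_z$ for all nodes $u,v,z$ of $f,g,h$ such that
$u\wedge v$ implies $z$, from the terminals upwards. For three terminals the
clause is true. Otherwise fix the first variable tested by $u,v,z$ to $0$ and
to $1$. This gives two triples that have been treated. Their clauses and the
definitions of $e_u,e_v,e_z$ imply the required clause. At most ten
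variables are involved, so this takes a bounded number of steps. In
particular we obtain
\begin{equation}\label{imp}
\neg e_f\vee\neg e_g\vee e_h .
\end{equation}

Now we derive $e_f$ for every line $f$. The OBDD of an axiom
$\ell_1\vee\dots\vee\ell_k$ is a path $v_1,\dots,v_k$. Its definitions yield
$\neg\ell_j\vee e_{v_j}$ and $\neg e_{v_{j+1}}\vee e_{v_j}$, and with the axiom
these yield $e_{v_1}$. Join, projection and weakening are covered by
(\ref{imp}).

Let $f'$ be a reordering of $f$. Each node $v$ of $f'$ computes the
restriction of $f$ given by a path to $v$. This function has an OBDD $f_v$ in
the old order that is no larger than $f$. We derive $\neg e_{f_v}\vee e_v$
from the terminals upwards. If $v$ tests $x$ and has children $v_0,v_1$, then
$f_v\wedge x$ implies $f_{v_1}$ and $f_v\wedge\neg x$ implies $f_{v_0}$. The
two corresponding instances of (\ref{imp}), the clauses for $v_0,v_1$ and the
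definitions give the clause for $v$ in a bounded number of steps. At the
root we get $\neg e_f\vee e_{f'}$.

The last line gives the empty clause, so we have a $\DER$ refutation of
$\psi$. Apply $\tau$ to it. Going through the definitions in order, whenever
the tested variable becomes a constant, replace the extension variable by
its selected child. All initial clauses become trivial, clauses of
$\varphi$, or clauses of the remaining definitions. All implications are
preserved. Deleting the trivial clauses leaves a $\DER$ refutation of
$\varphi$.
\end{proof}

The second translation uses the familiar divide-and-conquer formulas for
reachability; compare \cite{BDK2020}.

\begin{lemma}\label{tofrege}
Fix $w$. An OBDD refutation of an expansion of $\varphi$ in one order and of
width at most $w$, possibly with weakening, can be transformed in polynomial
time into a Frege refutation of $\varphi$.
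\end{lemma}

\begin{proof}
Split the ordered list $U$ of the $M$ variables recursively into halves. Let
$f$ be a line, $I$ one of the resulting intervals, and $a,b$ states of $f$ at
the cuts before and after $I$. We define a formula $R^f_I(a,b)$ saying that
the values on $I$ lead from $a$ to $b$. If $I$ is one variable, it is the
disjunction of those of its literals that lead from $a$ to $b$. If $I$ has
halves $J,K$, then
\[ R^f_I(a,b)=\bigvee_c\bigl(R^f_J(a,c)\wedge R^f_K(c,b)\bigr), \]
where $c$ ranges over the states between $J$ and $K$. For fixed $w$ these
formulas have size polynomial in $M$. We prove the following in Frege, by
induction on $I$.
\begin{enumerate}
\item[(i)] $\bigvee_b R^f_I(a,b)$ for every $a$.
\item[(ii)] $\neg\bigl(R^f_I(a,b)\wedge R^g_I(a',b')\wedge R^h_I(a'',b'')\bigr)$
for lines $f,g,h$, whenever no assignment to $I$ makes all three
transitions.
\item[(iii)] $\ell\to\neg R^f_I(a,b)$, whenever $f$ is an axiom, $\ell$ is a
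literal of $f$ with its variable in $I$, and $b$ is not the constant $1$.
\end{enumerate}
For one variable these are tautologies of bounded size. For larger $I$, (i)
follows from (i) for the halves. In (ii), for every triple of middle states
one of the two halves is impossible, because the halves can be assigned
independently. In (iii), use (iii) for the half containing $\ell$. If that is
the first half and the middle state is $1$, use instead that $R^f_K(1,b)$ is
refuted by (ii) with $f=g=h$. Treating the formulas for the halves as atoms,
each induction step is a valid inference whose size depends only on $w$. So
it takes a bounded number of Frege lines.

Now derive $R^f_U(f,1)$ for each line $f$, reading a formula for a missing
terminal as false. For an axiom use (i) and (iii). If $f\wedge g$ implies $h$,
use (i) for $h$, and (ii) with the end states $1,1,0$. The last line gives a
contradiction. Finally apply $\tau$.
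\end{proof}

\begin{theorem}\label{main}
There are a constant $w_0$ and a polynomial $p$ such that the following
holds for every CNF $\varphi$ with $n$ variables, every $S\ge|\varphi|$ and
every $N\ge p(S)$.
\begin{enumerate}
\item If $\varphi$ has a Frege refutation of size at most $S$, then
$\varphi\wedge E_{n,N}$ has a linear OBDD refutation in the standard order, of
size at most $p(S)$ and width at most $w_0$.
\item If $\varphi$ has a $\DER$ refutation of size at most $S$, or an OBDD
refutation with weakening and reordering of size at most $S$, then
$\varphi\wedge E_{n,N}$ has a linear OBDD refutation in the standard order, of
size at most $p(S)$.
\item If $\varphi$ has a Frege refutation of size at most $S$, then there are
an expansion of $\varphi$ of size polynomial in $S$ and an order, both
depending on the refutation, for which bucket elimination refutes the
expansion in polynomial time with OBDDs of width at most $w_0$.
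\item Conversely, every OBDD refutation of an expansion of $\varphi$ yields a
$\DER$ refutation of $\varphi$. If its width is at most $w_0$, it yields a
Frege refutation of $\varphi$.
\end{enumerate}
All these transformations take polynomial time.
\end{theorem}

\begin{proof}
For parts 1 and 2, we obtain a copy refutation from Lemma \ref{frege} or
Lemma \ref{der}. If we are given an OBDD refutation with weakening and
reordering, we first apply Lemma \ref{toder} with $\psi=\varphi$. Lemma
\ref{chain} then gives a sequence $f_0=1,\dots,f_L=0$ of some width $W$ in $R$
rounds. Here $L$ and $R$ are polynomial in $S$, and $W$ is constant in part 1
and polynomial in part 2.

Let $N\ge 2WnR$. To pass from $f_{k-1}$ to $f_k$, first join the copy axiom
used in this step, if there is one. It is a clause of $\varphi$ or consists
of two clauses of $E_{n,N}$, and the width stays at most $2W$. If the result
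is $0$, we stop; this happens for $k=L$ at the latest. Otherwise the result
implies $f_k$, and we reach $f_k$ by Lemma \ref{weak}.

This is a linear refutation of width at most $16(2W)^4$. The numbers of its
steps and of the variables it uses are polynomial in $S$, independently of
$N$. Hence so is its size. Every OBDD in the construction is computed from
explicitly given diagrams by restrictions, renamings, projections and
Boolean operations, so the construction takes polynomial time.

For part 3, apply Lemma \ref{bucket} to the refutation of part 1 with
$N=2WnR$. The resulting width is constant, and we choose $w_0$ to cover it as
well. Part 4 consists of Lemmas \ref{toder} and \ref{tofrege}.
\end{proof}

For example, by \cite{Buss1987} the pigeonhole formula has an expansion of
polynomial size that bucket elimination with a single order refutes in
polynomial time. For the unexpanded formula, Mengel \cite{M2023} conjectures
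that no order achieves this.

Projection cannot be omitted from parts 1 and 2, even if reordering is
allowed in its place and the refutation need not be linear. Without
projection every line is the conjunction of some $\varphi'\subseteq\varphi$
and a part of $E_{n,N}$. Turning the tests of the new variables into guesses
gives a nondeterministic read-once branching program for $\varphi'$. Thus we
get a refutation of $\varphi$ by joins of such programs. By \cite{BIKRS2021}
this requires exponential size for some formulas that have polynomial
tree-like resolution refutations, and hence polynomial Frege refutations.

We finish with the consequences that do not mention padding.

\begin{corollary}\label{cert}
Let $P$ be a proof system that is closed under substitutions.
\begin{enumerate}
\item If runs of bucket elimination on unsatisfiable CNFs can be translated
into $P$-refutations in polynomial time, then $P$ simulates Frege.
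\item The following are equivalent: $P$ simulates linear OBDD refutations;
$P$ simulates OBDD refutations; $P$ simulates OBDD refutations with weakening
and reordering; $P$ simulates $\DER$.
\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, turn a Frege refutation of $\varphi$ into a run on an expansion by
Theorem \ref{main}(3), translate the run into $P$, and use closure under
substitutions. In the same way, Theorem \ref{main}(2) shows that the first
condition of part 2 implies the last. The last implies the others by Lemma
\ref{toder}, and each of those implies the first.
\end{proof}

The end of the proof of Lemma \ref{toder} shows that $\DER$ is itself closed
under substitutions. So it is the weakest such system that simulates OBDD
refutations. In particular, Frege simulates OBDD refutations if and only if
it simulates $\DER$.

An \emph{interpolant} for an unsatisfiable CNF $\varphi_0\wedge\varphi_1$ maps
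each assignment $z$ of the shared variables to an index $i$ such that
$\varphi_i$ is unsatisfiable under $z$. A system has \emph{feasible
interpolation} if there is always an interpolant with circuits of size
polynomial in the size of the formula and of a refutation. It is
\emph{weakly automatable} if some polynomial-time algorithm, given $\varphi$
and $S$ in unary, accepts whenever $\varphi$ has a refutation of size at most
$S$ and rejects whenever $\varphi$ is satisfiable (see \cite{AB2004}). Bonet,
Pitassi and Raz \cite{BPR2000} proved that if Frege has feasible
interpolation, then Blum integers can be factored by circuits of polynomial
size. Their formulas are put into CNF in the usual way, with separate
auxiliary variables on the two sides.

\begin{corollary}\label{crypto}
Assume that Blum integers cannot be factored by circuits of polynomial size.
Then OBDD refutations, with or without weakening and reordering, do not have
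feasible interpolation and are not weakly automatable. Feasible
interpolation fails already for runs of bucket elimination of width at most
$w_0$.
\end{corollary}

\begin{proof}
We show that each of these properties gives feasible interpolation for
Frege. Take a Frege refutation of $\varphi=\varphi_0\wedge\varphi_1$.

Let $\psi$ be the expansion from Theorem \ref{main}(3), with map $\tau$. By the
definition of $E_{n,N}$ and the construction in Lemma \ref{bucket}, each
clause of $\psi$ is mapped to a clause of $\varphi$, or to a trivial clause
with at most one variable. So we can split $\psi$ into $\psi_0\wedge\psi_1$
such that $\tau$ makes $\psi_i$ an expansion of $\varphi_i$. Variables shared by
$\psi_0$ and $\psi_1$ are mapped to constants or to variables shared by
$\varphi_0$ and $\varphi_1$. If $\varphi_i$ is satisfiable under $z$, then
$\psi_i$ is satisfiable under the assignment induced by $z$ and $\tau$.
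Therefore applying $\tau$ to the inputs of an interpolant for $\psi$ gives an
interpolant for $\varphi$.

Next, suppose that one of the OBDD systems is weakly automatable. By Theorem
\ref{main}(1), running its algorithm on padded formulas shows that Frege is
weakly automatable. This gives interpolation by the standard argument. If
$\varphi_1$ is satisfiable under $z$, then substituting a satisfying assignment
into the given refutation yields a Frege refutation of $\varphi_0$ under $z$,
within a polynomial size bound. Run the algorithm on $\varphi_0$ under $z$
with this bound. If it accepts, output $0$, and otherwise output $1$.
\end{proof}

\section{Conclusions}\label{conclusion}

The comparison between projection and extension made in \cite{TSZ2009}
becomes an equivalence once formulas are padded with copies of their
variables and with false variables. On padded formulas, join and projection
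are as strong as extension by branching programs, and with a suitable
constant bound on the width they are as strong as Frege. Join alone does not
even simulate tree-like resolution there. It follows that a superpolynomial
lower bound for OBDD refutations that survives every polynomial amount of
padding is a lower bound for Frege, even if it is proved only for linear
refutations in the standard order.

Our constant $w_0$ is very large, and we have not tried to reduce it. We
also leave open whether projection simulates weakening when the formula is
left unchanged.

\end{document}
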